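\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{\textit{Assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\allowdisplaybreaks

\begin{document}

\title{The Sharp Mean-Square Storage Cost of Distributed Online Equilibrium Tracking in Energy Trading Games with Lossless Batteries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regret bounds for online equilibrium tracking in peer-to-peer energy markets require a slowly moving equilibrium, and the algorithms behind them need not balance power in any given slot. This paper determines how much storage removes both restrictions. Batteries are lossless, generation and trading costs are quadratic, and prosumers relay load data over links with delays. For every network, every known load distribution and every integer $\kappa\ge1$, an explicit rule balances power exactly and tracks each equilibrium flow with a mean-square error within a factor $1+1/\kappa$ of the least possible. Each prosumer's expected regret, battery wear aside, is at most $1/\kappa$ times the cost of its equilibrium fluctuations. If the equilibrium itself uses no storage, a prosumer's root-mean-square (RMS) battery excursion is at most $\sqrt\kappa+1/\sqrt\kappa$ times the sum, over its own links, of delay times RMS flow. Neither the size of the network nor the horizon enters, and the constant is best possible. Operating limits are met only statistically, with exponential tails for a smoothed rule when the equilibrium is bounded. For bounded, causal, storage-free equilibria, a deterministic algorithm obtains corresponding regret and storage bounds on every load sequence, up to sublinear terms.
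\end{abstract}

\section{Introduction}

Households and microgrids that own generators and batteries can cover each other's surpluses and shortages by trading directly. Such a peer-to-peer (P2P) market must be cleared while the loads change, by prosumers who hear of distant changes late. Until the news arrives, every mismatch between supply and demand has to sit in somebody's battery. We ask how large these batteries must be, and whether they must grow with the network.

The clearing point of a P2P market is commonly described as a generalized Nash equilibrium (GNE). For fixed data it can be computed by distributed iterations \cite{Belgioioso}, and there are GNE seeking dynamics that stay feasible along the way \cite{Safe}. Xie, Wang, Pang, Yang and Guan \cite{Xie} pose the online problem for prosumers with storage, and name communication delay as a topic for further study. Their regret bound, like those for general online games \cite{Lu,Meng}, is sublinear only if the path length of the equilibrium is sublinear. This fails when renewable output keeps fluctuating. Moreover, power balance enters their algorithm through a multiplier and need not hold slot by slot. Recent work on distributed online optimization likewise bounds a cumulative violation \cite{Pan}. A simple remedy is to wait until everybody knows the equilibrium and execute it late. Each battery must then carry the local load for as long as a message takes to cross the whole network.

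The storage needed by local decisions has also been studied in packet networks. Local balancing keeps queues polynomial in the number $N$ of nodes \cite{AL}. On single-destination lines and trees, local forwarding needs buffers of order exactly $\log N$ \cite{Dobrev,PSR}; general topologies are listed as open in \cite{Miller}. Those results concern peak occupancy under hard capacities, whereas we measure mean squares and tails. Linear storage controllers on lattices are analyzed in \cite{Kanoria}. Team theory shows that optimal control under relayed information is a convex problem \cite{HoChu,BV,GBR}, but its value still has to be computed network by network. We are not aware of an earlier bound that holds for each prosumer separately, for all networks and all load distributions.

We prove such a bound, with its optimal constant, for lossless batteries and quadratic costs. The contributions are the following.
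\begin{itemize}
\item Given the load distribution, a \emph{mirror rule} balances power in every slot. It loses a fraction $1/\kappa$ in tracking error and in fluctuation cost. For a storage-free equilibrium, it uses an RMS storage of at most $\sqrt\kappa+1/\sqrt\kappa$ times each prosumer's own delay--flow product (Theorem~\ref{thm:main}). No path-length condition is needed.
\item No algorithm guarantees a smaller constant on all networks, for any integer $\kappa$ (Theorem~\ref{thm:lower}).
\item For bounded equilibria, a smoothed rule has exponential tails whose constants are also independent of the network size and the horizon (Theorem~\ref{thm:tails}).
\item For bounded, causal, storage-free equilibria, no distribution is needed. A deterministic algorithm satisfies individual regret and storage bounds on every load sequence, up to $\mathcal O(T^{5/6})$ over $T$ slots (Theorem~\ref{thm:det}).
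\end{itemize}

The closest idea we know is from production planning, where Graves, Kletter and Hetzel \cite{Graves} map forecast revisions linearly to plan revisions and trade production variance against inventory variance. We revise estimates of the \emph{past}, and neighbors hold different estimates. Our map is the adjoint of the classical extension of a function by scaled reflection \cite{Hestenes}.

Section II describes the market. Section III presents the algorithm and the results. Section IV studies a radial feeder that proves optimality, and Section V concludes. The other proofs are in the appendices.

\textit{Notations}: For a random variable $z$, $|z|_2^2=\E z^2$. A sequence $v$ is indexed by slots $t=1,\dots,T$ and is zero for $t\le0$. We write
\[
\|v\|^2=\sum\nolimits_{t=1}^T\E\,v(t)^2,\qquad \sigma(v)=\|v-\E v\|,
\]
and $\dot v(t)=v(t)-v(t-1)$. Dividing these norms by $\sqrt T$ gives RMS values. Under an integral, $v$ is the step function equal to $v(t)$ on $(t-1,t]$. Cumulative sums, such as stored energy, are interpolated linearly between integers.

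\section{Problem Formulation}

\subsection{Network model}

The nodes $i\in\mathcal N$ form a connected graph. Neighbors $i$ and $j$ can trade, and a message between them takes $\tau_{ij}\in\{0,1,2,\dots\}$ slots. Node $i$ observes its net load $\ell_i(t)$ in slot $t$. Nodes relay the loads they learn, so each load spreads along the paths of least delay. This takes at most $N$ numbers per link, direction and slot, which is no longer than the estimate vector exchanged in \cite{Xie}. Let $D\ge1$ be an integer such that every load is known everywhere after $D$ slots.

A \emph{device} $a\in\mathcal A$ is a generator, a connection to the main grid, or an oriented trading link. Its flow in slot $t$ is $x_a(t)$. A generator or grid connection is set by its node. A link is set either by one of its ends or from the loads known to both ends.

Let $\F_i(t)$ and $\F_a(t)$ be the $\sigma$-fields of the information available to node $i$ and to the controller of device $a$. They increase with $t$. An algorithm is \emph{distributed and online} if $x_a(t)$ is $\F_a(t)$-measurable. Theorems~\ref{thm:main} and~\ref{thm:tails} use only the following property.

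\begin{assumption}\label{as:info}
The load $\ell_i(t)$ is $\F_i(t)$-measurable. For each device $a$ attached to $i$, there is an integer $d_{ia}\ge0$ such that, for all $t$,
\begin{equation}\label{eq:inter}
\F_i(t)\subseteq\F_a(t+d_{ia}),\qquad \F_a(t)\subseteq\F_i(t+d_{ia}).
\end{equation}
\end{assumption}

Relaying gives $d_{ia}=0$ if $i$ sets $a$, and $d_{ia}=\tau_{ij}$ for any other link $a$ between $i$ and $j$. We put $d_{ia}=0$ if $a$ is not attached to $i$.

\subsection{Prosumer model}

Let $G_{ia}$ be $1$ if device $a$ feeds node $i$, $-1$ if it draws from $i$, and $0$ otherwise. Each link has a single flow variable, so trades are reciprocal by construction. A lossless battery closes the power balance at each node. Its stored energy, measured from the initial level, is
\begin{equation}\label{eq:balance}
s_i(t)=\sum\nolimits_{k\le t}\Big(\sum\nolimits_a G_{ia}x_a(k)-\ell_i(k)\Big).
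\end{equation}
The cost of node $i$ in one slot is
\begin{equation}\label{eq:cost}
J_i(x)=\sum\nolimits_a\big(\alpha_{ia}x_a^2+\beta_{ia}x_a\big),\qquad \alpha_{ia}\ge0.
\end{equation}

The generation and trading costs of \cite{Xie} have this form. A shared substation is a node that sets its own import and its links to the prosumers. Our rule will need no battery there. If the substation is reached only through other prosumers, the delays of its links must include that relaying. With a constant tariff coefficient, \eqref{eq:cost} covers the total grid cost and any fixed shares of it, but not the purchase-proportional shares of \cite{Xie}. Battery wear is not part of \eqref{eq:cost} and is bounded separately.

\subsection{Energy trading game}

The benchmark $(x^*,s^*)$ is the outcome that the market would reach without delays. The main example is the sequence of variational GNEs of \cite{Xie}, with lossless batteries. A social optimum or a perfect-foresight equilibrium serves equally well, since we use only the following.

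\begin{assumption}\label{as:bench}
The sequences $\ell,x^*,s^*$ are square integrable, and $(x^*,s^*)$ satisfies \eqref{eq:balance}.
\end{assumption}

No independence, stationarity or Gaussian law is assumed. Except in Theorem~\ref{thm:det}, the joint distribution is known to the algorithm. The benchmark is \emph{storage-free} if $s^*=0$. This includes the case in which battery schedules are chosen locally and counted in the net loads.

The dynamic regret of prosumer $i$ is
\[
R_i(T)=\sum\nolimits_{t=1}^T\big[J_i(x(t))-J_i(x^*(t))\big].
\]
Let $P^a_t$ and $P^i_t$ be the conditional expectations given $\F_a(t)$ and $\F_i(t)$. Define
\[
\hat x_a(t)=P^a_tx_a^*(t),\quad \hat s_i(t)=P^i_ts_i^*(t),\quad e_a=\|x_a^*-\hat x_a\|.
\]
Every distributed online algorithm has tracking error $\|x_a-x_a^*\|\ge e_a$, however much storage it uses.

\section{Online Algorithm}

\subsection{Algorithm design}

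Playing $\hat x_a$ minimizes the tracking error, but past errors are never repaid and the stored energy can drift without bound. Repaying each error as soon as it is discovered is no better. A single message may reveal errors in $D$ past slots, and repaying them together produces a large spike.

Algorithm~\ref{alg} reflects the past into the future and stretches it by an integer factor $\kappa\ge1$. Write $\Delta^a_\theta=P^a_{\theta+1}-P^a_\theta$ for the revision made in slot $\theta+1$. The revision concerning slot $\theta-r$ is delivered in $\kappa$ equal instalments, after a wait of $\kappa r$ slots. Older errors thus wait longer, and corrections caused by the same message never coincide.

\begin{algorithm}[t]
\caption{Mirror Rule for Device $a$}\label{alg}
\begin{algorithmic}
\For{$t=1$ to $T$}
\State Receive and relay the new load data.
\State Update the estimates $P^a_tx_a^*(k)$ for $k\le t$.
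\State Apply $x_a(t)=\hat x_a(t)+c_a(t)$, where
\begin{equation}\label{eq:rule}
c_a(t)=\frac1\kappa\sum_{\theta=1}^{t-1}\Delta^a_\theta\,
x_a^*\Big(\theta-\Big\lfloor\frac{t-1-\theta}{\kappa}\Big\rfloor\Big).
\end{equation}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret and storage analysis}

Put
\[
B_\kappa=\sqrt\kappa+1/\sqrt\kappa .
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:info} and~\ref{as:bench}, Algorithm~\ref{alg} has $\E x=\E x^*$ and $\E s=\E s^*$. For every device $a$ and every node $i$,
\begin{align}
\|x_a-x_a^*\|^2&\le(1+1/\kappa)\,e_a^2,\label{eq:track}\\
\E R_i(T)&\le\frac1\kappa\sum\nolimits_a\alpha_{ia}\,\sigma(x_a^*)^2,\label{eq:regret}\\
\sigma(s_i)&\le B_\kappa\sum\nolimits_a d_{ia}\,\sigma(x_a^*)+\sqrt{1+\kappa}\,\sigma(s_i^*).\label{eq:storage}
\end{align}
If the benchmark is storage-free, the battery power satisfies
\begin{equation}\label{eq:wear}
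\|\dot s_i\|\le6\sum\nolimits_a d_{ia}\sqrt{\sigma(x_a^*)\,\sigma(\dot x_a^*)}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}
The sum in \eqref{eq:storage} runs only over the links of node $i$, although the equilibrium may depend on loads arbitrarily far away. For example, take $\kappa=100$ and a storage-free benchmark. Every prosumer loses at most $1\%$ of its fluctuation cost. For each of its links, it stores at most $10.1$ link delays' worth of flow in the RMS sense.
\end{remark}

\begin{remark}
Slow variation is exploited without retuning. Suppose that $x^*$ is bounded and storage-free, and that $x^*(t)$ is determined by the loads up to slot $t$. Let $\Phi_T=\max_a\sum_t\E|\dot x_a^*(t)|$. Since $x_a^*(t-D)$ is an available estimate, $e_a\le D\|\dot x_a^*\|$. Hence the squared tracking error is $\mathcal O(D^2\Phi_T)$. As the means agree, the expected regret is $\mathcal O(D\sqrt{T\Phi_T})$. By \eqref{eq:wear}, a quadratic wear cost as in \cite{Xie} adds $\mathcal O(\sqrt{T\Phi_T})$. Without slow variation, wear may be linear in $T$.
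\end{remark}

\begin{remark}
The proof uses only that the $P_t$ are orthogonal projections that fix constants and satisfy the analogue of Assumption~\ref{as:info}. They may therefore be replaced by affine least-squares regressions on the known loads. This requires only means and covariances. In \eqref{eq:track}, $e_a$ then denotes the least error of an affine estimate.
\end{remark}

Taking $\delta=1/\kappa$ in the next theorem shows that $B_\kappa$ cannot be lowered.

\begin{theorem}\label{thm:lower}
Let $0<\delta\le1$ and $0\le B<\sqrt\delta+1/\sqrt\delta$. There is a market on a path, with delays in $\{0,1\}$, two equally likely load sequences and a storage-free equilibrium, in which no distributed online algorithm satisfies
\begin{equation}\label{eq:B}
\sigma(s_i)\le B\sum\nolimits_a d_{ia}\,\sigma(x_a^*)\quad\text{for all }i
\end{equation}
together with either of the following:
\begin{enumerate}
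\item $\|x_a-x_a^*\|^2\le(1+\delta)e_a^2$ for all $a$;
\item $\E R_i(T)\le\delta\sum_a\alpha_{ia}\sigma(x_a^*)^2$ for all $i$.
\end{enumerate}
If $B<2$, there is such a market in which \eqref{eq:B} alone is impossible.
\end{theorem}

The market is constructed in Section~\ref{sec:case}.

\subsection{Operating limits}

The estimates $\hat x_a(t)$ and $\hat s_i(t)$ respect every deterministic interval limit that the benchmark respects. A limit can therefore be exceeded only by the deviations $x_a-\hat x_a$ and $s_i-\hat s_i$. To control their tails we average over the stretch factor.

For $0<\gamma\le1$, let
\[
u_\theta(t)=\theta-\gamma(t-\theta),\qquad I_\theta(t)=\big(u_{\theta-1}(t),u_\theta(t)\big].
\]
For a node or device $z$, define
\begin{equation}\label{eq:M}
(\M^zv)(t)=\sum\nolimits_{\theta=1}^tP^z_\theta\int_{I_\theta(t)}v .
\end{equation}
Appendix~\ref{app:main} shows that, for $\gamma=1/\kappa$, the cumulative flow of Algorithm~\ref{alg} is $\M^ax_a^*$. The \emph{smoothed rule} with parameter $0<\delta\le1$ takes as its cumulative flow the average of $\M^ax_a^*$ over $\gamma\in[\delta/2,\delta]$.

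\begin{theorem}\label{thm:tails}
Let Assumptions~\ref{as:info} and~\ref{as:bench} hold, with $|x_a^*(t)|\le\bar x_a$ and $|s_i^*(t)|\le\bar s_i$. Put $b_i=\bar s_i+\sum_ad_{ia}\bar x_a$. For every $a$, $i$ and $y\ge0$, the smoothed rule satisfies
\begin{align*}
\frac1T\sum\nolimits_t\Pr\big(|x_a(t)-\hat x_a(t)|>64y\sqrt\delta\,\bar x_a\big)&\le3e^{-y},\\
\frac1T\sum\nolimits_t\Pr\big(|s_i(t)-\hat s_i(t)|>64y\,b_i/\sqrt\delta\big)&\le3e^{-y}.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:tails}. Given $h,\eta\in(0,1)$, choose $y=\ln(3/\eta)$ and $\sqrt\delta=h/(64y)$. Give each device a margin $h\bar x_a$ and each battery a margin $4096\,b_iy^2/h$. Each margin is then exceeded in an expected fraction at most $\eta$ of the slots, whatever $N$ and $T$ are.

\subsection{Arbitrary load sequences}

We now drop the probabilistic model, so $\|\cdot\|$ is the Euclidean norm. Let $d_i=\sum_ad_{ia}$.

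\begin{theorem}\label{thm:det}
Suppose that loads are relayed as in Section II-A. Let the benchmark be storage-free, with $x^*(t)$ a known function of the loads up to slot $t$ and $|x_a^*(t)|\le\bar x$. For every $\kappa$ and $T$, there is a deterministic distributed online algorithm such that, on every load sequence and for all $i$,
\begin{align*}
R_i(T)&\le\frac1\kappa\sum\nolimits_a\alpha_{ia}\|x_a^*\|^2+CT^{5/6},\\
\|s_i\|^2&\le B_\kappa^2\,d_i\sum\nolimits_ad_{ia}\|x_a^*\|^2+CT^{5/6}.
\end{align*}
The constant $C$ depends on the network, its delays, the costs, $\kappa$ and $\bar x$, but not on $T$ or the loads.
\end{theorem}

In particular, the RMS storage is at most $B_\kappa d_i\bar x+o(1)$ as $T\to\infty$. The algorithm evaluates past equilibria and solves one semidefinite feasibility problem per epoch. It is given in Appendix~\ref{app:det}.

\section{Case Study}\label{sec:case}

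We prove Theorem~\ref{thm:lower} on a radial feeder. A growing disturbance travels along it exactly as fast as the messages, so that no controller is warned in advance.

\emph{The market.} Fix $0<\epsilon<1$ and put
\begin{gather*}
q=1-\epsilon,\qquad \rho=1-\delta\epsilon,\\
\mu=(1-q^2)^{-1/2},\qquad \nu=(1-\rho^2)^{-1/2}.
\end{gather*}
Let $\psi(m)=\mu\rho^{m-1}/(\nu\sqrt\delta)$ for $m\ge1$. This sequence has norm $\mu/\sqrt\delta$.

The nodes are $1,1',2,2',\dots,n,n',n+1$ from left to right, and $T=n$. The $j$th \emph{long} link runs from $j$ to $j'$ and has delay $1$. The $j$th \emph{short} link runs from $j'$ to $j+1$ and has delay $0$. Node $j'$ sets both. Each link costs the square of its flow, paid by its left end. The only other device is a free grid connection at node $n+1$.

Let $\zeta$ be a uniform random sign. Node $j\le n$ injects $\zeta q^{-j}$ in slot $j$. In slot $j+m$, $m\ge1$, node $j'$ injects $\zeta q^{-j}\psi(m)$ and node $j+1$ consumes the same amount. There is exactly one storage-free schedule that balances these loads, so it is the equilibrium. On long link $j$ it equals $\zeta q^{-t}$ for $t\le j$ and zero afterwards. On short link $j$, the injection of $j'$ is added.

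\emph{Consequences of the storage bound.} Suppose that for every $n$ some algorithm satisfies \eqref{eq:B} and one of 1), 2). Averaging over its internal randomness, if any, preserves these inequalities. Every signal is then of the form $z_0+\zeta z_1$, and we keep only the coefficient $z_1$, whose norm is $\sigma(z)$.

Let $x_j$ be this coefficient on long link $j$. Node $j'$ learns $\zeta$ in slot $j+1$, so $x_j(t)=0$ for $t\le j$. By \eqref{eq:B}, $s_{j'}=0$. Hence short link $j$ carries $x_j$ plus the injection of $j'$. With $y_0=0$ and
\[
y_j(t)=\sum\nolimits_{k\le t}\big(x_j^*(k)-x_j(k)\big),
\]
we obtain $s_j=y_j-y_{j-1}$ and $\|s_j\|\le B\mu q^{-j}$. It follows that
\begin{equation}\label{eq:ybound}
|q^jy_j(t)|\le B\mu/(1-q).
\end{equation}
We may therefore let $n\to\infty$ along a subsequence on which all coefficients converge and the same one of 1), 2) holds. By Fatou's lemma, the inequalities persist for the infinite feeder and horizon.

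Define $\xi_j(m)=q^jx_j(j+m)$ and $Y_j(m)=q^jy_j(j+m)$. Then $A_j:=Y_j(0)$ tends to $1/\epsilon$. Put
\[
F_j=\sum_{m\ge1}\rho^{m-1}\xi_j(m),\qquad Z_j=\sum_{m\ge1}\rho^{m-1}Y_j(m).
\]
Since $Y_j(m)=A_j-\xi_j(1)-\dots-\xi_j(m)$,
\begin{equation}\label{eq:Z}
Z_j=(A_j-F_j)/(1-\rho).
\end{equation}
Also $q^js_j(j+m)=Y_j(m)-qY_{j-1}(m+1)$. Multiply by $\rho^m$, sum over $m\ge0$ and apply the Cauchy--Schwarz inequality:
\[
A_j+\rho Z_j-qZ_{j-1}\le B\mu\nu .
\]
By \eqref{eq:ybound}, $Z=\limsup_jZ_j$ is finite. Therefore
\begin{equation}\label{eq:key}
1/\epsilon+(\rho-q)Z\le B\mu\nu .
\end{equation}

\emph{Consequences of the performance bound.} We claim that
\begin{equation}\label{eq:F}
F_j\le\sqrt\delta\,\mu\nu .
\end{equation}
On long link $j$, the least tracking error is $\|x_j^*\|\le\mu q^{-j}$, and $x_j$ and $x_j^*$ have disjoint supports. Thus 1) gives $\|\xi_j\|\le\sqrt\delta\mu$, which implies \eqref{eq:F}. Condition 2), applied to node $j'$, gives
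\[
\|\xi_j+\psi\|^2\le(1+\delta)(\mu^2+\mu^2/\delta).
\]
Taking the inner product with the unit vector $(\rho^{m-1}/\nu)_{m\ge1}$ yields $F_j/\nu+\mu/\sqrt\delta\le(1+\delta)\mu/\sqrt\delta$. This is again \eqref{eq:F}.

\emph{Conclusion of the proof.} We have $(\rho-q)/(1-\rho)=(1-\delta)/\delta\ge0$. Combining \eqref{eq:Z}, \eqref{eq:key} and \eqref{eq:F},
\[
B\ge\frac1{\delta\epsilon\mu\nu}-\frac{1-\delta}{\sqrt\delta}.
\]
As $\epsilon\to0$, $\epsilon\mu\nu\to1/(2\sqrt\delta)$, and the right side tends to $\sqrt\delta+1/\sqrt\delta$. So any smaller $B$ fails for some $\epsilon$ and $n$.

For the last assertion take $\delta=1$, so that $\rho=q$. Then \eqref{eq:key}, which used only \eqref{eq:B}, gives $B\ge2-\epsilon$. \hfill$\square$

\section{Conclusion}

With lossless batteries, the mean-square storage needed to follow a market equilibrium online is a local quantity. For storage-free equilibria, a relative loss of $1/\kappa$ requires $\sqrt\kappa+1/\sqrt\kappa$ times a prosumer's own delay--flow product in the worst case, and this amount suffices on every network. The results rely on relaying load data, and they enforce operating limits only in a statistical sense. Whether the same constant can be approached with short messages that keep the loads private, and how conversion losses change it, remain open.

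\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The disagreement between two neighbors is described by the operators $Q_\theta=P^a_\theta-P^i_\theta$. The first lemma is the reason why the size of the network plays no role.

\begin{lemma}\label{lem:Q}
If \eqref{eq:inter} holds with $d_{ia}=d$, then for square-integrable $z$ and $z_\theta$,
\[
\sum_\theta|Q_\theta z|_2^2\le d\,|z|_2^2,\qquad
\Big|\sum_\theta Q_\theta z_\theta\Big|_2^2\le d\sum_\theta|Q_\theta z_\theta|_2^2 .
\]
\end{lemma}

\begin{proof}
If $d=0$, then $Q_\theta=0$. Otherwise let $\theta'\ge\theta+d$. By \eqref{eq:inter}, both $P^a_{\theta'}$ and $P^i_{\theta'}$ fix the range of $Q_\theta$, so $Q_{\theta'}Q_\theta=0$. A difference of two orthogonal projections is self-adjoint and has norm at most $1$. Within one residue class modulo $d$, the $Q_\theta$ are thus self-adjoint contractions with mutually orthogonal ranges. Bessel's inequality in each class gives the first claim. Pythagoras' theorem in each class and Cauchy--Schwarz across the $d$ classes give the second.
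\end{proof}

\begin{lemma}\label{lem:id}
Let $0<\gamma\le1$, and let the cumulative flow of each device $a$ be $\M^ax_a^*$. Then
\begin{align}
x_a(t)&=\hat x_a(t)+\sum_{\theta<t}\Delta^a_\theta\int_{u_\theta(t)}^{u_\theta(t-1)}x_a^*,\label{eq:idx}\\
s_i(t)&=\hat s_i(t)-\sum_{\theta<t}\Delta^i_\theta\,s_i^*(u_\theta(t))+\sum_aG_{ia}w_{ia}(t),\label{eq:ids}
\end{align}
where $\Delta^i_\theta=P^i_{\theta+1}-P^i_\theta$ and
\begin{equation}\label{eq:w}
w_{ia}(t)=\sum\nolimits_{\theta\le t}Q_\theta\int_{I_\theta(t)}x_a^* .
\end{equation}
\end{lemma}

\begin{proof}
Let $V$ be the cumulative sum of $v$. Since $u_0(t)\le0$ and $u_t(t)=t$, summation by parts in \eqref{eq:M} gives
\begin{equation}\label{eq:parts}
(\M^zv)(t)=P^z_tV(t)-\sum\nolimits_{\theta<t}\Delta^z_\theta V(u_\theta(t)).
\end{equation}
Subtracting the same identity at $t-1$ gives \eqref{eq:idx}.

The intervals $I_\theta(t)$ partition $(u_0(t),t]$, and $I_\theta(t)$ contains no time later than $\theta$. Since node $i$ knows its own past loads, $\M^i\ell_i$ is its cumulative load. By Assumption~\ref{as:bench}, $\ell_i=\sum_aG_{ia}x_a^*-\dot s_i^*$. Substitution in \eqref{eq:balance} gives
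\[
s_i=\sum\nolimits_aG_{ia}(\M^a-\M^i)x_a^*+\M^i\dot s_i^* .
\]
Applying \eqref{eq:parts} to the last term proves \eqref{eq:ids}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma=1/\kappa$. The interval in \eqref{eq:idx} has length $1/\kappa$ and lies in slot $\theta-\lfloor(t-1-\theta)/\kappa\rfloor$. Hence \eqref{eq:idx} is Algorithm~\ref{alg}. The rule is linear, reproduces deterministic sequences and preserves expectations. This proves the claim about means, and we may assume that all signals are centered.

\emph{Tracking.} For fixed $t$, the terms of \eqref{eq:rule} are orthogonal. Each $\Delta^a_\theta x_a^*(k)$ with $k\le\theta$ occurs for at most $\kappa$ values of $t$. Thus
\[
\|c_a\|^2\le\frac1\kappa\sum_k\sum_{\theta\ge k}|\Delta^a_\theta x_a^*(k)|_2^2\le\frac{e_a^2}\kappa .
\]
Since $c_a(t)$ is $\F_a(t)$-measurable, it is orthogonal to $x_a^*(t)-\hat x_a(t)$. This gives \eqref{eq:track}.

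\emph{Regret.} We have $\|\hat x_a\|^2+e_a^2=\|x_a^*\|^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:gain}
\|x_a\|\le\|\hat x_a\|+e_a/\sqrt\kappa\le\sqrt{1+1/\kappa}\,\|x_a^*\| .
\end{equation}
As the means agree, $\E R_i(T)=\sum_a\alpha_{ia}[\sigma(x_a)^2-\sigma(x_a^*)^2]$, and \eqref{eq:regret} follows.

\emph{Storage.} Write $v=x_a^*$ and $d=d_{ia}$. The interval $I_\theta(t)$ has length $1+1/\kappa$ and moves left by $1/\kappa$ when $t$ increases by one. For fixed $\theta$, each point is therefore covered at most $\kappa+1$ times. Lemma~\ref{lem:Q} gives
\begin{align*}
\|w_{ia}\|^2&\le d\sum_\theta\sum_{t\ge\theta}\Big(1+\frac1\kappa\Big)\int_{I_\theta(t)}|Q_\theta v|_2^2\\
&\le d\,\frac{(\kappa+1)^2}{\kappa}\sum_k\sum_\theta|Q_\theta v(k)|_2^2\le d^2B_\kappa^2\|v\|^2 .
\end{align*}
Next consider the first sum in \eqref{eq:ids}, whose terms are orthogonal. For fixed $\theta$, the points $u_\theta(t)$ lie on a grid of mesh $1/\kappa$ to the left of $\theta$. Their interpolation weights on any integer $k\le\theta$ add up to at most $\kappa$. By convexity, the squared norm of that sum is at most
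\[
\kappa\sum_k\sum_{\theta\ge k}|\Delta^i_\theta s_i^*(k)|_2^2\le\kappa\|s_i^*-\hat s_i\|^2 .
\]
Finally $\|\hat s_i\|+\sqrt\kappa\|s_i^*-\hat s_i\|\le\sqrt{1+\kappa}\|s_i^*\|$. The triangle inequality in \eqref{eq:ids} proves \eqref{eq:storage}.

\emph{Battery power.} Let $s^*=0$. From \eqref{eq:w},
\[
\dot w_{ia}(t)=Q_t\Big(v(t)+\frac{v(t-1)}\kappa\Big)+\frac1\kappa\sum_{\theta<t}Q_\theta\big(v(k')-v(k)\big),
\]
where $k=\theta-\lfloor(t-1-\theta)/\kappa\rfloor$ and $k'\in\{k-1,k-2\}$. Each pair $(\theta,k)$ occurs at most $\kappa$ times. By Lemma~\ref{lem:Q}, the second term has norm at most $2d\|\dot v\|/\sqrt\kappa$.

For the first term, telescoping gives $|f(k)|_2^2\le2\|f\|\|\dot f\|$ for any sequence $f$. Apply this to $f=Q_tv(\cdot)$, sum over $t$, and use Cauchy--Schwarz and Lemma~\ref{lem:Q}. The squared norm of the first term is at most $8d\|v\|\|\dot v\|$. Since $\|\dot v\|\le2\|v\|$ and $d$ is an integer, $\|\dot w_{ia}\|\le4\sqrt2\,d\sqrt{\|v\|\|\dot v\|}$. This proves \eqref{eq:wear}.
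\end{proof}

\section{Proof of Theorem~\ref{thm:tails}}\label{app:tails}

The moment estimate below is a martingale version of the exponential integrability of the balayage of a Carleson measure; see \cite{Garnett} for the classical fact.

\begin{lemma}\label{lem:exp}
Let $(\mathcal H_\theta)$ be increasing $\sigma$-fields indexed by a set of positive integers. Let $L_\theta$ be a difference of two conditional expectations whose $\sigma$-fields lie in $\mathcal H_\theta$ and contain $\mathcal H_{\theta'}$ for all $\theta'<\theta$. Let $|v(k)|\le1$ and $0<\delta\le1$. Suppose that weights $\pi_m(r)\ge0$, for integers $m,r\ge0$, satisfy
\begin{gather}
\sum\nolimits_r\pi_m(r)\le2,\qquad \pi_m(r)\le\min\{1,4/(\delta m)\},\label{eq:pi1}\\
\pi_m(r)=0\ \text{ unless }\ \delta m/2\le r+1\le\delta m+3.\label{eq:pi2}
\end{gather}
Put $z(t)=\sum_{\theta\le t}\sum_r\pi_{t-\theta}(r)L_\theta v(\theta-r)$. Then the average of $\E\exp(\sqrt\delta|z(t)|/64)$ over any $T$ distinct values $t\in\{0,\dots,T\}$ is at most $3$.
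\end{lemma}

\begin{proof}
For each $k$, the $L_\theta v(k)$ are martingale differences bounded by $2$. As in Lemma~\ref{lem:Q}, $\sum_\theta|L_\theta f|_2^2\le|f|_2^2$ for every $f$. For $\theta'>\theta$, the operator $L_{\theta'}$ commutes with multiplication by indicators of events in $\mathcal H_\theta$. Consequently
\begin{equation}\label{eq:carl}
\E\Big[\sum\nolimits_{\theta'\ge\theta}(L_{\theta'}v(k))^2\,\Big|\,\mathcal H_\theta\Big]\le4+1=5 .
\end{equation}

Call a pair $(\theta,r)$ \emph{active} at $t$ if $\theta\le t$ and the inequalities in \eqref{eq:pi2} hold with $m=t-\theta$. Conditions \eqref{eq:pi1} and \eqref{eq:pi2} imply $\pi_m(r)\le7/(r+1)$. Thus $z(t)$ is a sum of martingale differences bounded by $4$, and by Cauchy--Schwarz their sum of squares is at most $14S(t)$, where
\[
S(t)=\sum_{(\theta,r)\text{ active at }t}\frac{(L_\theta v(\theta-r))^2}{r+1}.
\]

Expand $\sum_t\E S(t)^p$ for an integer $p\ge1$. At the cost of a factor $p!$, order the pairs so that $\theta_1\le\dots\le\theta_p$. The last pair is active for at most $3(r_p+1)/\delta$ values of $t$. Summing over $t$ therefore replaces its denominator by a factor $3/\delta$. If pairs $j$ and $j+1$ are active at the same time, then
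\[
\theta_j-2(r_j+1)-2\le\theta_{j+1}-r_{j+1}\le\theta_j+2(r_j+1)/\delta .
\]
This leaves at most $7(r_j+1)/\delta$ values for the slot $\theta_{j+1}-r_{j+1}$. Condition on $\mathcal H_{\theta_j}$ and sum over pair $j+1$. By \eqref{eq:carl}, this replaces the denominator of pair $j$ by a factor $35/\delta$. Do so for $j=p-1,\dots,1$. The remaining sum over the first pair has expectation at most $T$. Hence
\[
\frac1T\sum_t\E S(t)^p\le p!\Big(\frac{35}\delta\Big)^p,\qquad
\frac1T\sum_t\E e^{\delta S(t)/70}\le2 .
\]

Let $\lambda=\pm\sqrt\delta/32$. The inequality $e^{u-u^2}\le1+u$, valid for $|u|\le1/2$, gives $\E\exp(\lambda z(t)-14\lambda^2S(t))\le1$. Since $14\lambda^2\le\delta/70$, Cauchy--Schwarz yields $T^{-1}\sum_t\E e^{\lambda z(t)/2}\le\sqrt2$. Adding the two signs finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tails}]
Average the identities of Lemma~\ref{lem:id} over $\gamma$. Consider three sums: $(x_a-\hat x_a)/\delta$, the first sum in \eqref{eq:ids}, and $w_{ia}$. Each has the form in Lemma~\ref{lem:exp}, with $m=t-1-\theta$ in the first two cases and $m=t-\theta$ in the third. The weights $\pi_m(r)$ are the respective averages of
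\begin{gather*}
\delta^{-1}\operatorname{length}\big([\gamma m,\gamma m+\gamma)\cap[r,r+1)\big),\\
\max\{0,\,1-|r-\gamma(m+1)|\},\\
\operatorname{length}\big([\gamma m,\gamma m+1+\gamma)\cap[r,r+1)\big).
\end{gather*}
All three satisfy \eqref{eq:pi1} and \eqref{eq:pi2}, because $\gamma m$ is uniform on $[\delta m/2,\delta m]$.

For the first two sums, take $L_\theta=\Delta_\theta$ and $\mathcal H_\theta=\F(\theta+1)$, and normalize by $\bar x_a$ and $\bar s_i$. Split $w_{ia}$ into its $d_{ia}$ residue classes. In each class, take $L_\theta=Q_\theta$ and $\mathcal H_\theta=\F_a(\theta)\vee\F_i(\theta)$, which is allowed by \eqref{eq:inter}, and normalize by $\bar x_a$.

Thus $(x_a-\hat x_a)/(\delta\bar x_a)$ satisfies the conclusion of Lemma~\ref{lem:exp}. So does $(s_i-\hat s_i)/b_i$, since it is a convex combination of such sums, up to signs. If a normalizing constant is zero, the corresponding sum vanishes. Markov's inequality gives both claims.
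\end{proof}

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}

We first pass from Gaussian to worst-case inputs, as in robust team theory \cite{GBR}. This controls one weighted sum of the desired inequalities. We then adapt the weights in the manner of Blackwell \cite{Blackwell}.

Put $W=(\kappa+1)D$ and consider an epoch of $L+W$ slots. Let $v=(v_a(t))$ be a schedule supported on its first $L$ slots, with loads $Gv$. Let $\mathcal K$ be the affine space of linear maps $K:v\mapsto x$ such that:
\begin{itemize}
\item $x_a(t)$ is a linear function of the loads known to $a$ in slot $t$ and of the $v(k)$ with $k\le t-D$;
\item $\sum_tx_a(t)=\sum_tv_a(t)$ for every $a$.
\end{itemize}
The second condition returns every battery to its initial level at the end of the epoch. Define
\begin{align*}
g_a&=\|x_a\|^2-(1+1/\kappa)\|v_a\|^2,\\
g_i&=\|s_i\|^2-B_\kappa^2d_i\sum\nolimits_ad_{ia}\|v_a\|^2 .
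\end{align*}

\begin{lemma}\label{lem:minimax}
For any positive weights $\lambda_z$, $z\in\mathcal A\cup\mathcal N$, some $K\in\mathcal K$ satisfies $\sum_z\lambda_zg_z\le0$ for all $v$.
\end{lemma}

\begin{proof}
Write $\sum_z\lambda_zg_z=v^{\mathsf T}(H(K)-H_0)v$. Here $H(K)\succeq0$ collects the terms in $x$ and $s$, and $H_0$ does not depend on $K$.

Let $v$ be a centered Gaussian vector with covariance $\Sigma\succ0$. Add the $v(k)$ with $k\le t-D$ to everybody's information in slot $t$. This preserves Assumption~\ref{as:info}. Conditional expectations are linear, so Algorithm~\ref{alg} defines a linear map $K$ with the first property above. At $t=L+W$, each $\theta$ in \eqref{eq:M} has either $\theta\ge L+D$ or $u_\theta(t)\le\theta-D$. In both cases the integral is known in slot $\theta$, which gives the second property. By \eqref{eq:gain}, \eqref{eq:storage} and Cauchy--Schwarz, $\operatorname{tr}[(H(K)-H_0)\Sigma]\le0$.

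For singular $\Sigma\succeq0$, apply this to $\Sigma+\epsilon I$ and use $H(K)\succeq0$. Letting $\epsilon\to0$ shows that $\inf_K\operatorname{tr}[(H(K)-H_0)\Sigma]\le0$ for all $\Sigma\succeq0$.

This trace is continuous, convex in $K$ and linear in $\Sigma$. The matrices $\Sigma\succeq0$ of trace one form a compact convex set. The minimax theorem \cite{Sion} therefore allows the infimum and the maximum to be exchanged, so the largest eigenvalue of $H(K)-H_0$ has infimum at most zero. The infimum is attained, because $\lambda_a>0$ makes this eigenvalue coercive in $K$.
\end{proof}

By a Schur complement, $H(K)\preceq H_0$ is a linear matrix inequality in $K$.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Take $L=\lceil T^{1/3}\rceil$ and $M=\lceil T/(L+W)\rceil$ epochs. For the analysis, extend $x^*$ by zero after slot $T$. Let $n=|\mathcal A|+|\mathcal N|$ and $\Lambda=\sqrt{2nM}$. Choose $C_0$, independent of $T$, such that $g_z\ge-C_0L$ whenever $|v_a(t)|\le\bar x$.

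\emph{The algorithm.} Keep a vector $U\in\mathbb R^n$, initially zero, and let $U^+$ be its positive part. In each epoch, let $v$ be the benchmark on the first $L$ slots. Apply the map of Lemma~\ref{lem:minimax} for the weights $\lambda_z=U_z^++\Lambda$, and call its output the main flow. At the end of the epoch, add $\tilde g=g/(C_0L)$ to $U$. Since $W\ge D$, everybody knows $v$ by then and can select the same next map by a common rule. The benchmark flows of the other $W$ slots are executed $D$ slots late and added to the main flow.

\emph{The main flow.} Let $\Psi=\|U^+\|^2$. We have $\tilde g_z\ge-1$ and $\sum_z\lambda_z\tilde g_z\le0$. Hence $\langle U^+,\tilde g\rangle\le n\Lambda$ and
\[
\Lambda\sum\nolimits_z(\tilde g_z+1)\le\sum\nolimits_z\lambda_z\le\sqrt{n\Psi}+n\Lambda .
\]
It follows that $\|\tilde g\|\le2n+\sqrt{n\Psi}/\Lambda$. The next value of $\Psi$ is at most
\[
\|U^++\tilde g\|^2\le(1+1/M)\Psi+2n\Lambda+8n^2 .
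\]
After $M$ epochs, $\Psi\le eM(2n\Lambda+8n^2)$. For every $z$, the sum of $g_z$ over the epochs is therefore at most $\mathcal O(LM^{3/4})=\mathcal O(T^{5/6})$. The main flows of different epochs have disjoint supports, and so do their storage trajectories. In particular, their total norms are $\mathcal O(\sqrt T)$.

\emph{The delayed flow.} This flow and its storage are bounded and occupy $\mathcal O(M)$ slots. Adding them changes each squared norm by $\mathcal O(\sqrt{TM})=\mathcal O(T^{5/6})$. This proves the storage bound, as well as
\[
\|x_a\|^2\le(1+1/\kappa)\|x_a^*\|^2+\mathcal O(T^{5/6}).
\]

\emph{Linear costs.} In each completed epoch, the main flow delivers exactly the energy of $v$. The last epoch and the pending delayed flows contribute $\mathcal O(\sqrt{LT})=\mathcal O(T^{2/3})$ to $|\sum_{t\le T}(x_a(t)-x_a^*(t))|$. Substitution in \eqref{eq:cost} gives the regret bound.
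\end{proof}

\begin{thebibliography}{19}

\bibitem{Belgioioso}
G.~Belgioioso, W.~Ananduta, S.~Grammatico, and C.~Ocampo-Martinez, ``Operationally-safe peer-to-peer energy trading in distribution grids: A game-theoretic market-clearing mechanism,'' \emph{IEEE Trans. Smart Grid}, vol.~13, no.~4, pp.~2897--2907, 2022.

\bibitem{Safe}
Y.~Meng, W.~Li, and L.~Pavel, ``Safe distributed generalized Nash equilibrium seeking via control barrier functions,'' arXiv:2608.24077, 2026.

\bibitem{Xie}
Y.~Xie, Z.~Wang, J.~Z.~F. Pang, B.~Yang, and X.~Guan, ``Distributed online generalized Nash equilibrium tracking for prosumer energy trading games,'' arXiv:2210.02323, 2022.

\bibitem{Lu}
K.~Lu, G.~Li, and L.~Wang, ``Online distributed algorithms for seeking generalized Nash equilibria in dynamic environments,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~5, pp.~2289--2296, 2021.

\bibitem{Meng}
M.~Meng, X.~Li, Y.~Hong, J.~Chen, and L.~Wang, ``Decentralized online learning for noncooperative games in dynamic environments,'' arXiv:2105.06200, 2021.

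\bibitem{Pan}
Z.~Pan, H.~Lei, F.~Zuo, Z.~Bian, and T.~Li, ``Distributed online convex optimization with nonseparable costs and constraints,'' arXiv:2602.10452, 2026.

\bibitem{AL}
B.~Awerbuch and T.~Leighton, ``Improved approximation algorithms for the multi-commodity flow problem and local competitive routing in dynamic networks,'' in \emph{Proc. ACM STOC}, 1994.

\bibitem{Dobrev}
S.~Dobrev, M.~Lafond, L.~Narayanan, and J.~Opatrny, ``Optimal local buffer management for information gathering with adversarial traffic,'' in \emph{Proc. ACM SPAA}, 2017.

\bibitem{PSR}
B.~Patt-Shamir and W.~Rosenbaum, ``The space requirement of local forwarding on acyclic networks,'' in \emph{Proc. ACM PODC}, 2017.

\bibitem{Miller}
A.~Miller, B.~Patt-Shamir, and W.~Rosenbaum, ``With great speed come small buffers: Space-bandwidth tradeoffs for routing,'' in \emph{Proc. ACM PODC}, 2019, pp.~117--126.

\bibitem{Kanoria}
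Y.~Kanoria, A.~Montanari, D.~Tse, and B.~Zhang, ``Distributed storage for intermittent energy sources: Control design and performance limits,'' in \emph{Proc. Allerton Conf.}, 2011.

\bibitem{HoChu}
Y.-C. Ho and K.-C. Chu, ``Team decision theory and information structures in optimal control problems---Part I,'' \emph{IEEE Trans. Autom. Control}, vol.~17, no.~1, 1972.

\bibitem{BV}
B.~Bamieh and P.~G. Voulgaris, ``A convex characterization of distributed control problems in spatially invariant systems with communication constraints,'' \emph{Syst. Control Lett.}, vol.~54, no.~6, 2005.

\bibitem{GBR}
A.~Gattami, B.~M. Bernhardsson, and A.~Rantzer, ``Robust team decision theory,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~3, 2012.

\bibitem{Graves}
S.~C. Graves, D.~B. Kletter, and W.~B. Hetzel, ``A dynamic model for requirements planning with application to supply chain optimization,'' \emph{Oper. Res.}, vol.~46, no.~3 (suppl.), 1998.

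\bibitem{Hestenes}
M.~R. Hestenes, ``Extension of the range of a differentiable function,'' \emph{Duke Math. J.}, vol.~8, 1941.

\bibitem{Garnett}
J.~B. Garnett, \emph{Bounded Analytic Functions}. New York: Academic Press, 1981.

\bibitem{Blackwell}
D.~Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol.~6, pp.~1--8, 1956.

\bibitem{Sion}
M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, pp.~171--176, 1958.

\end{thebibliography}
\end{document}
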